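\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\trt}{\mathbb{R}^{d+1}/\mathbb{R}\mathbf{1}}
\newcommand{\bis}{\mathrm{bis}}
\newcommand{\Sijkl}{S_{i,j,k,\ell}}
\newcommand{\C}{\mathcal{C}}

\begin{document}

\title{Tropical Bisectors and Bounding Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Grindstaff et al.\ proved that the tropical bisector of two generic points of $\trt$ has at most $4\binom{d+1}{4}+2\binom{d+1}{3}+2\binom{d}{2}+1$ linear pieces, and they conjectured that this bound is attained. In this note we derive the bound from one short lemma and a direct count. We then prove the converse of the lemma. This gives the exact number of pieces and confirms the conjecture in every dimension.
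\end{abstract}

\maketitle

\section{Introduction}

A tropical convolutional neural network assigns an input to the class whose center is nearest to its feature vector in the tropical metric. Pasque et al.\ \cite{PTYMH} proposed these networks as a defense against adversarial attacks. In feature space two classes are separated by a \emph{tropical bisector}, so the number of linear pieces of a bisector measures how complicated the classifier is. Write $\C(b)$ for this number when the two centers are $0$ and $b\in\trt$. In 2025, Grindstaff, Lindberg, Schkoda, Sorea and Yoshida \cite[Theorem 3.8]{GLSSY} proved that
\[
\C(b)\;\le\;B_d:=4\binom{d+1}{4}+2\binom{d+1}{3}+2\binom{d}{2}+1
\]
for generic $b$. Their experiments led them to conjecture that the bound is tight. Their proof, the only one we know of, attaches a linear system to each possible piece and uses four lemmas on the feasibility of these systems. Two of the lemmas compare different systems, one by an affine change of variables and one by showing that certain pairs exclude each other.

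The closest earlier work is that of Criado, Joswig and Santos \cite[Section 4]{CJS}. They decide which cells of a bisector, of any dimension, are non-empty by sorting the coordinates into classes and solving for auxiliary parameters. They deduce that the answer depends only on how the coordinates of $b$ compare with each other and with $\frac12(\min b+\max b)$, and that $\C(b)=\Theta(d^4)$. The idea of comparing a threshold with this midpoint is theirs: our number $c$ plays the role of their parameter $\gamma$, and our two lemmas amount to their criterion for maximal cells with the parameters eliminated. Jal and Jochemko \cite{JJ} count cells for several other polyhedral norms. The splitting of $b$ into two vectors of equal norm, from which we start, is also behind their Proposition 3.1.

Our aim is a proof of the bound that is short and uses nothing beyond the definitions. Two chains of inequalities give three conditions on the indices of a piece (Lemma \ref{lem:necessary}), and the bound follows by counting the indices that satisfy them (Theorem \ref{thm:bound}). We never compare two systems, and we do not need the general criterion of \cite{CJS}. Afterwards we show that the three conditions are also sufficient. The result is an exact formula for $\C(b)$, which we have not seen elsewhere. It settles the conjecture and explains all the values observed in \cite{GLSSY}.

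\section{Background}

Let $d\ge1$, $n=d+1$ and $[n]=\{1,\dots,n\}$.

\subsection{Tropical bisectors}
The tropical distance between $x,x'\in\trt$ is $\|x-x'\|$, where
\[
\|x\|=\max_m x_m-\min_m x_m .
\]
After a translation, one of the two centers is $0$ and the other is some $b\neq0$. Their bisector is
\[
\bis(b)=\{x\in\trt : \|x\|=\|b-x\|\}.
\]
It is cut into pieces according to where $x$ and $b-x$ have their largest and smallest coordinates.

\begin{definition}
A \emph{label} is a quadruple $(i,j,k,\ell)\in[n]^4$ with $i\ne j$ and $k\ne\ell$. For each label, $\Sijkl(b)$ is the set of $x\in\trt$ such that, with $y=b-x$,
\begin{equation}\label{eq:system}
x_i-x_j=y_\ell-y_k,\qquad x_j\le x_m\le x_i,\qquad y_k\le y_m\le y_\ell\qquad\text{for all } m\in[n].
\end{equation}
The \emph{number of linear pieces} $\C(b)$ is the number of labels with $\Sijkl(b)\neq\emptyset$.
\end{definition}

These polyhedra cover $\bis(b)$. System \eqref{eq:system} is the system $(A^*_{ijkl})$ of \cite{GLSSY} written in terms of $y$, and $\C(b)$ is the quantity bounded there.

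\subsection{Generic points}
We always suppose that the coordinates of $b$ are distinct. By permuting them and adding a multiple of $\mathbf 1$, we arrange that
\begin{equation}\label{eq:normal}
b_1<b_2<\dots<b_n,\qquad b_1+b_n=0 .
\end{equation}
Let $p$ and $q$ be the numbers of negative and of positive coordinates. We call $b$ \emph{generic} if no coordinate in \eqref{eq:normal} is zero. In that case
\[
p+q=d+1,\qquad 1\le p,q\le d .
\]
Every point outside a finite union of hyperplanes is generic. Section \ref{sec:generic} compares this with other meanings of the word.

\section{Combinatorics of tropical bisectors}

The following picture guides the proof. Plot the $n$ points $P_m=(x_m,y_m)$ in the $(u,v)$-plane, so that $P_m$ lies on the line $u+v=b_m$. System \eqref{eq:system} says that the bounding box of these points is a square, with $P_i$, $P_j$, $P_k$, $P_\ell$ on its right, left, bottom and top sides. The descending diagonal $u+v=c$ of the square separates the left and bottom sides from the other two.

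\begin{example}\label{ex:square}
For $b=(-4,-2,1,4)$ and $x=(0,5,6,5)$ we have $y=(-4,-7,-5,-1)$. Thus $x\in S_{3,1,2,4}(b)$ and $c=-1$; see Figure \ref{fig:square}.
\end{example}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.55]
\draw[thick] (0,-7) rectangle (6,-1);
\draw[dashed] (0,-1) -- (6,-7) node[midway,sloped,above] {\small $u+v=c$};
\fill (0,-4) circle (4pt) node[left] {$P_j$};
\fill (5,-7) circle (4pt) node[below] {$P_k$};
\fill (6,-5) circle (4pt) node[right] {$P_i$};
\fill (5,-1) circle (4pt) node[above] {$P_\ell$};
\end{tikzpicture}
\caption{The bounding square in Example \ref{ex:square}.}
\label{fig:square}
\end{figure}

\subsection{The upper bound}

\begin{lemma}\label{lem:necessary}
Let $b$ satisfy \eqref{eq:normal}. If $\Sijkl(b)\ne\emptyset$, then:
\begin{enumerate}
\item[(a)] $\max(j,k)\le\min(i,\ell)$;
\item[(b)] if $i=\ell$, then $i=n$ and $b_j,b_k\le0$;
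\item[(c)] if $j=k$, then $j=1$ and $b_i,b_\ell\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $x,y$ as in \eqref{eq:system} and put $c=x_j+y_\ell=x_i+y_k$. Since $b=x+y$,
\[
b_j\le x_j+y_\ell\le b_\ell\qquad\text{and}\qquad b_k\le x_i+y_k\le b_i .
\]
So $b_j,b_k\le c\le b_i,b_\ell$, which gives (a). Moreover,
\begin{equation}\label{eq:corners}
x_j+y_k\le b_1,\qquad x_i+y_\ell\ge b_n,
\end{equation}
and the two left sides add up to $2c$. If $i=\ell$, the second inequality reads $b_i\ge b_n$. Then $i=n$ and $2c\le b_1+b_n=0$, which gives (b). If $j=k$, the first reads $b_j\le b_1$. Then $j=1$ and $2c\ge b_1+b_n=0$, which gives (c).
\end{proof}

\begin{theorem}[{\cite[Theorem 3.8]{GLSSY}}]\label{thm:bound}
Every generic $b\in\trt$ satisfies
\[
\C(b)\le 4\binom{d+1}{4}+2\binom{d+1}{3}+2\binom{d}{2}+1 .
\]
\end{theorem}

\begin{proof}
We count the labels that satisfy (a), (b) and (c).

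Suppose $i\ne\ell$ and $j\ne k$. By (a), the sets $\{j,k\}$ and $\{i,\ell\}$ consist of the two smallest and the two largest elements of a set of four or three indices. With four indices, all four ways of ordering the two pairs are labels. With three, the middle index must be $i=k$ or $j=\ell$, which leaves two. This gives $4\binom n4+2\binom n3$ labels.

By (b) and (c), there are $p(p-1)$ labels with $i=\ell$ and $j\ne k$, there are $q(q-1)$ with $j=k$ and $i\ne\ell$, and only $(n,1,1,n)$ has both equalities. Hence
\begin{equation}\label{eq:count}
\C(b)\le 4\binom n4+2\binom n3+p(p-1)+q(q-1)+1 .
\end{equation}
Finally, $p(p-1)+q(q-1)\le d(p-1)+d(q-1)=d(d-1)=2\binom d2$.
\end{proof}

\subsection{The exact number of pieces}
The proof of the bound is complete. To show that it is tight, we choose the square first and then place the points in it.

\begin{lemma}\label{lem:sufficient}
Let $b$ satisfy \eqref{eq:normal}. If a label satisfies \textup{(a)}, \textup{(b)} and \textup{(c)}, then $\Sijkl(b)\ne\emptyset$.
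\end{lemma}

\begin{proof}
By (a), the interval $[\max(b_j,b_k),\min(b_i,b_\ell)]$ is non-empty. Let $c$ be its point nearest to $0$, and put
\[
r=b_n+|c|,\qquad Q=[0,r]\times[c-r,c].
\]
It suffices to choose a point $(x_m,y_m)\in Q$ on each line $L_m=\{u+v=b_m\}$ so that the points with indices $i,j,k,\ell$ lie on the right, left, bottom and top sides of $Q$, respectively.

The sum $u+v$ ranges over $[c-r,c]$ on each of the left and bottom sides, and over $[c,c+r]$ on each of the right and top sides. Since $|b_m-c|\le r$, every $L_m$ meets $Q$. Since $b_j,b_k\le c\le b_i,b_\ell$, each of $L_i,L_j,L_k,L_\ell$ meets the side assigned to it.

An index that is repeated in the label is assigned to two adjacent sides, and we must check that its line passes through their common corner.
\begin{itemize}
\item If $i=k$ or $j=\ell$, that coordinate of $b$ equals $c$. Its line contains both $(r,c-r)$ and $(0,c)$.
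\item If $i=\ell$, then (b) gives $c\le0$ and $b_i=b_n=c+r$. So $L_i$ contains $(r,c)$.
\item If $j=k$, then (c) gives $c\ge0$ and $b_j=-b_n=c-r$. So $L_j$ contains $(0,c-r)$.\qedhere
\end{itemize}
\end{proof}

\begin{corollary}\label{cor:exact}
Every generic $b\in\trt$ satisfies
\[
\C(b)=B_d-2(p-1)(q-1).
\]
Thus $\C(b)=B_d$ exactly when $p=1$ or $q=1$. In particular, the bound is attained in every dimension by $b=(-d,1,2,\dots,d)$.
\end{corollary}

\begin{proof}
By Lemma \ref{lem:sufficient}, equality holds in \eqref{eq:count}. Therefore
\[
B_d-\C(b)=(d-p)(p-1)+(d-q)(q-1)=2(p-1)(q-1).\qedhere
\]
\end{proof}

The formula also shows that $\C(b)$ is odd, which is \cite[Corollary 3.9]{GLSSY}.

\subsection{Remarks on genericity}\label{sec:generic}
In \cite[Definition 3.3]{CJS}, the points $0$ and $b$ are in \emph{general position} if the list of labels with $\Sijkl(b)\neq\emptyset$ is unchanged by small perturbations of $b$. Generic points are dense, so Theorem \ref{thm:bound} holds for every such $b$.

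Conversely, Lemmas \ref{lem:necessary} and \ref{lem:sufficient} show that $0$ and a generic $b$ are in general position. By \cite[Theorem 3.7]{CJS}, each non-empty $\Sijkl(b)$ then has dimension $d-1$ and contains a point at which $x$ and $y$ each have a unique largest and a unique smallest coordinate. So the labels counted in Corollary \ref{cor:exact} belong to distinct maximal cells of $\bis(b)$.

If a coordinate in \eqref{eq:normal} is zero, more than $B_d$ of the systems can be feasible. For $b=(-1,0,1)$ the two lemmas give seven, while $B_2=5$. The additional systems contribute no new points, however. Suppose that $i=\ell$ and $\max(b_j,b_k)=0$, or that $j=k$ and $\min(b_i,b_\ell)=0$. Then $c=0$ in the proof of Lemma \ref{lem:necessary}, so both inequalities in \eqref{eq:corners} are equalities, and $x\in S_{n,1,1,n}(b)$. The remaining labels are counted by the right side of \eqref{eq:count}, now with $p+q=d$. Hence $\bis(b)$ is a union of at most $B_d$ of the polyhedra $\Sijkl(b)$ whenever $b$ has distinct coordinates.

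\subsection{Comparison with computational results}

\begin{example}
Let $d+1=4$, so that $B_d=19$. If $b_2$ and $b_3$ have the same sign, then $\{p,q\}=\{1,3\}$ and there are $19$ pieces. If $b_2<0<b_3$, then $p=q=2$ and there are $17$. The cases $p=1,2,3$ are the three patterns found by computation in \cite[Section 3.1]{GLSSY}.
\end{example}

Table \ref{tab:values} evaluates Corollary \ref{cor:exact} for $3\le d+1\le11$. Its entries are exactly the values obtained by random sampling in \cite[Table 1]{GLSSY}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|ccccccccc|}
\hline
$d+1$ & 3 & 4 & 5 & 6 & 7 & 8 & 9 & 10 & 11\\ \hline
$\min(p,q)=1$ & 5 & 19 & 53 & 121 & 241 & 435 & 729 & 1153 & 1741\\
$\min(p,q)=2$ & & 17 & 49 & 115 & 233 & 425 & 717 & 1139 & 1725\\
$\min(p,q)=3$ & & & & 113 & 229 & 419 & 709 & 1129 & 1713\\
$\min(p,q)=4$ & & & & & & 417 & 705 & 1123 & 1705\\
$\min(p,q)=5$ & & & & & & & & 1121 & 1701\\ \hline
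\end{tabular}
\medskip
\caption{All values of $\C(b)$ for generic $b$. The row $\min(p,q)=1$ is $B_d$.}
\label{tab:values}
\end{table}

\end{document}
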